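\documentclass{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dopt}{\delta_{\mathrm{opt}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stars}{\begin{center} * * * \end{center}}
\DeclareMathOperator{\p}{P}
\DeclareMathOperator{\mBIC}{mBIC}
\DeclareMathOperator{\mBIK}{mBIC2}
\DeclareMathOperator{\RSS}{RSS}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}

\begin{center}{\Large\bf Exact thresholds for the consistency of mBIC and mBIC2 under arbitrary designs and subgaussian errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the selection of \(p_0\) true predictors out of \(p\geq n\) by the criteria mBIC and mBIC2, when the design is deterministic and the errors have variance \(\sigma^2\) and subgaussian parameter \(b\). The consistency theorems of Szulc \cite{szulc} require every model which omits a true predictor to lie at a squared distance of larger order than \(p_0\ln p\) from the mean vector. We find the exact requirement. Let \(\lambda\) be the penalty for one predictor. If \(\sigma^2\lambda\) exceeds \(2b^2\ln p\) by a constant factor, then a squared distance slightly above \((\sigma\sqrt{\lambda}+b\sqrt{2\ln p_0})^2\) per omitted predictor is enough. Nothing is assumed about the eigenvalues of the design, and the errors may be dependent. Both thresholds are best possible for every subgaussian distribution. At the critical penalty a second term appears, which can be of order \(p_0\ln p\), and its constant is also best possible. With a penalty estimated from the residuals, mBIC attains the minimax threshold without knowledge of \(b\), \(\sigma\) or \(p_0\).
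\end{abstract}

\section{Introduction}
When there are more predictors than observations, the Bayesian Information Criterion tends to select too many of them. The criteria mBIC \cite{mbic}, mBIC2 \cite{mbic2} and EBIC \cite{chen} correct this with a penalty that grows with the number of predictors, \(p\). Luo and Chen \cite{luo} established the consistency of EBIC for gaussian errors and a growing number \(p_0\) of true predictors. Szulc \cite{szulc} treated mBIC and mBIC2 with independent subgaussian errors. In both papers the search is limited to models of size \(O(p_0)\), and the squared distance between the mean vector and any model that omits a true predictor must be of larger order than \(p_0\ln p\). Other sufficient conditions for non-gaussian errors are given in \cite{kim}.

For related procedures it is known that the right order of this squared distance is \(\ln p\) per omitted predictor. Shen et al. \cite{shen} showed this for \(\ell_0\)-constrained least squares. Guo et al. \cite{guo} and Roy et al. \cite{roy2} obtained such results for best subset selection with subgaussian errors and known \(p_0\), with unspecified constants. Pokarowski et al. \cite{pokar} applied an information criterion after the LASSO and reached the penalty \(2b^2\ln p\) for known \(b\), under a condition on the coefficients that involves a cone invertibility factor of the design. The results with exact constants that we know of concern special designs: the sequence model \cite{butucea}, sparse Gram matrices \cite{ji} and independent gaussian columns \cite{roy1}. In the sequence model the threshold is \(\sigma^2(\sqrt{2\ln p}+\sqrt{2\ln p_0})^2\).

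In this paper we obtain exact constants for mBIC and mBIC2 over all deterministic designs, separately for each subgaussian distribution. Theorem \ref{main} is a general sufficient condition and Theorem \ref{sharp} is its form above the critical penalty. Theorems \ref{converse} and \ref{critical} show that the constants cannot be lowered, and that subgaussianity itself is necessary. Theorem \ref{adaptive} removes the need to know \(b^2/\sigma^2\). We also correct two statements of \cite{szulc} about mBIC2.

The usual proof, a Bonferroni bound over all wrong models, loses a constant factor. Even for gaussian errors, a model at squared distance \(\Delta\) can beat the true one with probability about \(\exp(-\Delta/(8\sigma^2))\). For \(p_0=1\) this leads to \(8\sigma^2\ln p\) instead of \(2\sigma^2\ln p\). We show, using Maurey's sampling argument \cite{pisier}, that all dangerous fits which omit the same true predictors are separated from the mean vector by one hyperplane. We then need the noise across this hyperplane to behave as if it were independent of the noise fitted by the false predictors. Lemma \ref{decouple} provides this for any subgaussian vector.

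\section{mBIC and mBIC2}
We observe
\begin{equation}
\label{reg}
Y=X\beta+\e,
\end{equation}
where \(X\) is a deterministic \(n\times p\) matrix with columns \(x_1,\ldots,x_p\). A model is a set \(s\subset\{1,\ldots,p\}\), its size is \(k(s)\) and its residual sum of squares is \(\RSS(s)\). We work with the two families of criteria from \cite{szulc},
\begin{align*}
\mBIC_{\gamma}(s) & = n\ln\RSS(s)+k(s)\ln n+2\gamma k(s)\ln p,\\
\mBIK_{\gamma}(s) & = \mBIC_{\gamma}(s)-2\ln(k(s)!).
\end{align*}
Up to a bounded term per predictor, the original criteria correspond to \(\gamma=1\). We allow \(\gamma\) to be any bounded real sequence.

Let \(s_0=\{j\colon\beta_j\neq0\}\) and \(p_0=k(s_0)\). The penalty paid for the \(p_0\)-th predictor is
\begin{equation*}
\lambda=
\begin{cases}
\ln n+2\gamma\ln p & \text{for } \mBIC_\gamma,\\
\ln n+2\gamma\ln p-2\ln p_0 & \text{for } \mBIK_\gamma.
\end{cases}
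\end{equation*}
In terms of \(\lambda\) the two families can be treated together, so we write \(C\) for either of them. We leave out the intercept. If it is included in every model, Theorems \ref{main} and \ref{sharp} hold with the same proofs.

\section{Consistency}
Let \(K\geq p_0\) be the largest size of the models searched. We call \(C\) consistent if
\begin{equation*}
\p\bigl(C(s)>C(s_0)\text{ for all } s\neq s_0 \text{ with } k(s)\leq K\bigr)\xrightarrow{n\rightarrow\infty}1.
\end{equation*}
We first give sufficient conditions and then show that they cannot be relaxed.

\subsection{Notations and basic assumptions}
Throughout, \(p\geq n\) and \(p_0\geq1\). The quantities \(p\), \(p_0\), \(K\), \(X\) and \(\beta\) depend on \(n\), and inequalities in the assumptions are required only for large \(n\). We put \(L=\ln p\) and \(\theta=1-1/L\), and we assume \(L\geq2\). Note that \(\lambda=O(L)\).

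The orthogonal projection on a subspace \(V\) is \(\Pi_V\). Let \(\X(s)\) be the span of the columns in \(s\), which need not be linearly independent. Put \(H(s)=\Pi_{\X(s)}\), \(\mu=X\beta\) and \(\Delta(s)=\|\mu-H(s)\mu\|^2\). The condition used in \cite{luo,szulc} is
\begin{equation}
\label{old}
\frac{\min\{\Delta(s)\colon s_0\not\subset s,\ k(s)\leq K\}}{p_0\ln p}\rightarrow\infty,\qquad K=kp_0,\quad k>1\text{ fixed}.
\end{equation}
We replace the assumptions of \cite{szulc} with the following three.

\medskip\noindent\textbf{Error condition.} There are constants \(b,\sigma>0\) and a sequence \(\omega\rightarrow0\) such that
\begin{equation}
\label{err}
\E e^{\ip{a}{\e}}\leq e^{b^2\|a\|^2/2}\ \text{ for all } a\in\mathbb{R}^n,\qquad \|\e\|^2/n=\sigma^2+O_p(\omega).
\end{equation}
A vector with the first property is called \(b\)-subgaussian. It satisfies \(\E\|\Pi_V\e\|^2\leq b^2\dim V\), so \(\sigma\leq b\) by Fatou's lemma. Independent and identically distributed \(b\)-subgaussian errors with variance \(\sigma^2\) satisfy (\ref{err}) with \(\omega=n^{-1/2}\). Moving averages of such variables with absolutely summable coefficients also satisfy it, for suitable \(b\), \(\sigma\) and \(\omega\).

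\medskip\noindent\textbf{Penalty condition.} With \(\ell=\sigma^2\lambda/b^2\) and \(g=\ell-2L-\ln L\),
\begin{equation}
\label{pen}
g/\rho\rightarrow\infty,\qquad\text{where }\rho=1+\omega L+KL^2/n.
\end{equation}
Since \(g=O(L)\), this implies \(K\ln p=o(n)\). The ratio \(K/p_0\) may be unbounded.

\medskip\noindent\textbf{Separation condition.} Put
\begin{equation*}
\delta_*=\bigl(\sigma\sqrt\lambda+b\sqrt{2\ln p_0}\bigr)^2,\qquad v_u=\min\{K-p_0+u,\ 2u\ell/g\}.
\end{equation*}
There are a constant \(\eta>0\) and a sequence \(m\) of positive integers such that
\begin{equation}
\label{sep}
\Delta(s)\geq(1+\eta)\Bigl[u\delta_*+\frac{\sigma^2\lambda}{m}\bigl(\sqrt u+\sqrt{u+v_u}\bigr)^2\Bigr]
\end{equation}
for every \(s\) with \(u=k(s_0\setminus s)\geq1\) and \(k(s\setminus s_0)\leq mv_u\).

\medskip
For \(m=1\) only models of size at most \(K\) are involved and the right side of (\ref{sep}) is \(O(K\ln p)\). So (\ref{old}) implies (\ref{sep}). A larger \(m\) asks for less separation from more models.

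\subsection{Subgaussian error}
We need three lemmas. The first is known; see \cite{hsu} and \cite[Lemma 2]{pokar}.

\begin{lemma}
\label{quad}
If \(\e\) is \(1\)-subgaussian and \(\dim V\leq d\), then \(\E\exp(\theta\|\Pi_V\e\|^2/2)\leq L^{d/2}\). Hence \(\p(\|\Pi_V\e\|^2>2x/\theta)\leq L^{d/2}e^{-x}\) for every \(x\).
\end{lemma}
\begin{proof}
For a standard gaussian vector \(Z\) independent of \(\e\), the expectation equals \(\E\exp(\sqrt\theta\ip{\Pi_VZ}{\e})\). This is at most \(\E\exp(\theta\|\Pi_VZ\|^2/2)\leq(1-\theta)^{-d/2}\).
\end{proof}

The second combines Maurey's argument \cite{pisier} with the separation of a point from a convex set.

\begin{lemma}
\label{maurey}
Let \(\D\subset\mathbb{R}^n\) be a nonempty set of vectors of norm at most \(R\). Suppose that every average of \(m\) elements of \(\D\), with repetitions allowed, has squared norm at least \(D>R^2/m\). Then there is a unit vector \(r\) in the span of \(\D\) such that \(\ip{r}{d}\geq\sqrt{D-R^2/m}\) for all \(d\in\D\).
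\end{lemma}
\begin{proof}
A point \(x\) of the convex hull of \(\D\) is the mean of a random element of \(\D\). For the average \(\bar d\) of \(m\) independent copies of this element, \(D\leq\E\|\bar d\|^2\leq\|x\|^2+R^2/m\). Let \(x_0\) be the point of smallest norm in the closed convex hull. Then \(\|x_0\|^2\geq D-R^2/m\) and \(\ip{x_0}{d}\geq\|x_0\|^2\) for all \(d\in\D\). Take \(r=x_0/\|x_0\|\).
\end{proof}

The third lemma concerns a family of directions and a family of subspaces. Its point is that the bound \(A\) involves only the number of directions and the bound \(B\) only the number of subspaces, although the conclusion holds for all pairs.

\begin{lemma}
\label{decouple}
Let \(\e\) be \(1\)-subgaussian. Fix unit vectors \(r_1,\ldots,r_{N_1}\), a subspace \(V_0\), and subspaces \(V_1,\ldots,V_{N_2}\) which are orthogonal to \(V_0\) and have dimension at most \(v\). For \(t>0\) put
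\begin{align*}
A&=2\theta^{-1}\bigl(\ln N_1+\tfrac12\ln L+t\bigr),\\
B&=2\theta^{-2}\bigl(\ln N_2+v\ln(3\sqrt L)+\ln(12L^5)+t\bigr).
\end{align*}
With probability at least \(1-4e^{-t}\), for all \(1\leq i\leq N_1\) and \(1\leq j\leq N_2\) there is a vector \(w\perp V_0+V_j\) such that \(r'=\Pi_{V_0+V_j}r_i+w\) and \(W=V_j+\mathbb{R}w\) satisfy
\begin{equation}
\label{three}
\|r'\|^2\leq1+\frac1L,\qquad\|\Pi_W\e\|^2\leq B,\qquad\ip{r'}{\e}\leq\sqrt{\Bigl(1+\frac1L\Bigr)A}+3\sqrt{\frac BL}.
\end{equation}
\end{lemma}

\begin{proof}
Write \(r_i=f_i+z_i\) with \(f_i\in V_0\) and \(z_i\perp V_0\), and let \(w_{ij}=z_i-\Pi_{V_j}z_i\). Put \(\xi(x)=\ip{x}{\e}/\|x\|\) for \(x\neq0\) and \(\xi(0)=0\). Let \(Q_j\) be an \(L^{-1/2}\)-net of the unit sphere of \(V_j\) with at most \((3\sqrt L)^v\) points. If \(V_j=\{0\}\), let \(Q_j=\{0\}\).

For each \(j\) and \(q\in Q_j\), divide \(\{1,\ldots,N_1\}\) into at most \(\lceil2L\rceil\lceil L\rceil^2\leq12L^3\) nonempty classes, so that within a class each of the numbers \(\ip{z_i}{q}\), \(\|z_i\|^2\), \(\|w_{ij}\|^2\) varies by at most \(1/L\). For a class \(S\), let \(\bar z\) and \(\bar w\) be the averages of \(z_i\) and \(w_{ij}\) over \(i\in S\). All these objects are deterministic, and there are at most \(12L^3(3\sqrt L)^vN_2\) triples \((j,q,S)\). Consider the events
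\begin{align}
&\xi(r_i)^2\leq A\quad\text{for all } i,\label{evA}\\
&\textstyle\sum_{i}\exp(\theta\xi(z_i)^2/2)\leq\exp(\theta A/2),\label{evB}\\
&\xi(q)^2+\xi(\bar w)^2\leq\theta B\quad\text{for all }(j,q,S),\label{evC}\\
&\xi(f_i)^2+\xi(q)^2+\xi(w_{ij})^2\leq\theta B+2\theta^{-1}\ln|S|\quad\text{for all }(j,q,S),\ i\in S.\label{evD}
\end{align}
The vectors in (\ref{evC}) are orthogonal, and so are those in (\ref{evD}). The left sides are therefore squared norms of projections of rank at most three. By Lemma \ref{quad} and the Markov and Bonferroni inequalities, each of the four events fails with probability at most \(e^{-t}\). In (\ref{evD}) the term with \(\ln|S|\) gives a factor \(1/|S|\), which pays for the sum over \(i\in S\).

Suppose that all four events occur and fix \(i,j\). Write \(y=\Pi_{V_j}\e\) and choose \(q\in Q_j\) with
\begin{equation}
\label{net}
\bigl\|y-\|y\|q\bigr\|\leq L^{-1/2}\|y\|.
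\end{equation}
Then \(\xi(q)^2\geq\theta\|y\|^2\), so for every \(w\perp V_j\),
\begin{equation}
\label{projW}
\|\Pi_{V_j+\mathbb{R}w}\e\|^2=\|y\|^2+\xi(w)^2\leq\theta^{-1}\bigl(\xi(q)^2+\xi(w)^2\bigr).
\end{equation}
If \(\xi(q)^2+\xi(w_{ij})^2\leq\theta B\), take \(w=w_{ij}\). Then \(r'=r_i\), and (\ref{three}) follows from (\ref{evA}) and (\ref{projW}).

Otherwise, let \(S\) be the class of \(i\) and take \(w=\bar w\). We have \(\|\bar w\|^2\leq\|w_{ij}\|^2+1/L\), which gives the first inequality in (\ref{three}). The second follows from (\ref{evC}) and (\ref{projW}). For the third, (\ref{evD}) and Jensen's inequality applied to (\ref{evB}) give, respectively,
\begin{equation*}
\xi(f_i)^2\leq\frac2\theta\ln|S|,\qquad\frac1{|S|}\sum_{l\in S}\xi(z_l)^2\leq A-\frac2\theta\ln|S|.
\end{equation*}
The two bounds add up to \(A\). By the Cauchy--Schwarz inequality,
\begin{equation*}
\ip{f_i+\bar z}{\e}\leq\Bigl(\|f_i\|^2+\frac1{|S|}\sum_{l\in S}\|z_l\|^2\Bigr)^{1/2}\sqrt A\leq\sqrt{(1+1/L)A}.
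\end{equation*}
Finally, \(r'=f_i+\bar z+\Pi_{V_j}(z_i-\bar z)\), and by (\ref{net}) the last term contributes
\begin{equation*}
\ip{z_i-\bar z}{y}\leq\|y\|\bigl(|\ip{z_i-\bar z}{q}|+2L^{-1/2}\bigr)\leq3\sqrt{B/L}.\qedhere
\end{equation*}
\end{proof}

\begin{theorem}
\label{main}
In the model (\ref{reg}), under the conditions (\ref{err}), (\ref{pen}) and (\ref{sep}), the criterion \(C\) is consistent.
\end{theorem}

\begin{proof}
Differences of \(C\) do not change when \(Y\) is rescaled, so we take \(b=1\). Then \(\sigma\leq1\), \(\ell=\sigma^2\lambda\) and \(\delta_*=(\sqrt\ell+\sqrt{2\ln p_0})^2\). Put \(t=\sqrt{g\rho}\). By (\ref{pen}), \(t/\rho\rightarrow\infty\) and \(t=o(g)\). All the estimates below are uniform in \(s\).

For a model \(s\neq s_0\) of size at most \(K\), write
\begin{equation*}
u=k(s_0\setminus s),\qquad v=k(s\setminus s_0),\qquad G(s)=\RSS(s_0)-\RSS(s).
\end{equation*}
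We call \(s\) \textit{bad} if \(C(s)\leq C(s_0)\).

Let \(\pi\) be the penalty of \(s\) minus the penalty of \(s_0\). Then \(|\pi|=O((u+v)L)=O(KL)=o(n)\) and
\begin{equation*}
\pi\geq(v-u)\lambda-2\ln v!-2(u+v).
\end{equation*}
For \(\mBIC_\gamma\) this is clear. For \(\mBIK_\gamma\) it follows from \((p_0+j)!/p_0!\leq(2p_0)^jj!\) and \(p_0!/(p_0-j)!\geq(p_0/e)^j\). Also \(\RSS(s_0)=\|\e\|^2-\|H(s_0)\e\|^2=n\sigma^2+O_p(n\omega+p_0)\). A bad model satisfies
\begin{equation*}
G(s)\geq\RSS(s_0)(1-e^{-\pi/n})\geq\sigma^2\pi-O_p(\rho)(u+v).
\end{equation*}
Hence, with probability tending to one, every bad model satisfies
\begin{equation}
\label{gain}
G(s)\geq(v-u)\ell-2\ln v!-t(u+v).
\end{equation}

Let \(U\) be the orthogonal complement of \(\X(s\cap s_0)\) in \(\X(s_0)\), and let \(V\) be the orthogonal complement of \(\X(s_0)\) in \(\X(s\cup s_0)\). The space \(U\) depends only on \(s_0\setminus s\) and has dimension at most \(u\). The space \(V\) depends only on \(s\setminus s_0\) and has dimension at most \(v\). Put
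\begin{equation*}
d=[I-H(s\cap s_0)](H(s)Y-\mu).
\end{equation*}
Then \(d\in U+V\), \(\mu+d\in\X(s)\) and \(Y-H(s)Y=[I-H(s\cap s_0)]\e-d\). Let \(W\) be any subspace which contains \(V\) and is orthogonal to \(\X(s_0)\). The residual vectors of \(s\) and \(s_0\) have the same component orthogonal to \(U+W\). Their components in \(U+W\) are \(\Pi_{U+W}\e-d\) and \(\Pi_W\e\). Therefore
\begin{equation}
\label{identity}
G(s)=\|\Pi_W\e\|^2-\|d-\Pi_{U+W}\e\|^2.
\end{equation}

For \(v\geq1\), apply Lemma \ref{quad} to \(V\) with \(x=vL-\ln v!+\frac v2\ln L+tv\). There are at most \(p^v/v!\) such spaces, \(2x/\theta=2x+O(v)\), and \(\sum_{v\geq1}e^{-tv}\rightarrow0\). The same argument applies to \(U\). So, with probability tending to one, for all \(s\),
\begin{equation}
\label{UV}
\|\Pi_V\e\|^2\leq v(\ell-g+3t)-2\ln v!\leq v\ell,\qquad\|\Pi_U\e\|^2\leq u\ell.
\end{equation}
From now on we work on the events (\ref{gain}) and (\ref{UV}). For a bad model, (\ref{identity}) with \(W=V\) gives
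\begin{equation*}
0\leq\|d-\Pi_{U+V}\e\|^2\leq u(\ell+t)-v(g-4t).
\end{equation*}
For large \(n\) this forces \(u\geq1\) and \(v\leq2u\ell/g\). Since also \(v\leq K-p_0+u\), every bad model satisfies
\begin{equation}
\label{local}
u\geq1,\qquad v\leq v_u,\qquad\|d\|\leq R_u:=\sqrt{\ell+t}\,\bigl(\sqrt u+\sqrt{u+v_u}\bigr).
\end{equation}

\stars

We now construct the separating directions. For a set \(M\subset s_0\) of size \(u\geq1\), let \(\D_M\) consist of all vectors \(x\perp\X(s_0\setminus M)\) such that \(\|x\|\leq R_u\) and \(\mu+x\in\X(s')\) for some \(s'\) with \(s_0\setminus s'=M\) and \(k(s'\setminus s_0)\leq v_u\). This set is deterministic. By (\ref{local}) it contains the vector \(d\) of every bad model with \(s_0\setminus s=M\), so we may ignore those \(M\) for which it is empty.

Let \(\bar x\) be an average of \(m\) elements of \(\D_M\) and let \(s''\) be the union of the corresponding models. Then \(\mu+\bar x\in\X(s'')\), so \(\|\bar x\|^2\geq\Delta(s'')\). Moreover \(s_0\setminus s''=M\) and \(k(s''\setminus s_0)\leq mv_u\). Since \(t\leq\eta\ell\) for large \(n\), the condition (\ref{sep}) gives \(\|\bar x\|^2\geq(1+\eta)u\delta_*+R_u^2/m\). By Lemma \ref{maurey} there is a deterministic unit vector \(r_M\perp\X(s_0\setminus M)\) with
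\begin{equation}
\label{plane}
\ip{r_M}{x}\geq\sqrt{(1+\eta)u\delta_*}\geq\sqrt{(1+\eta)u\ell}+\sqrt{2u\ln p_0}\qquad\text{for all }x\in\D_M.
\end{equation}

\stars

For each pair \((u,v)\) with \(1\leq u\leq p_0\) and \(0\leq v\leq v_u\), apply Lemma \ref{decouple} with \(V_0=\X(s_0)\) and with \(t(u+v)\) in place of \(t\). The directions are the vectors \(r_M\) with \(k(M)=u\), and the subspaces are the spaces \(V\) with \(k(s\setminus s_0)=v\). Thus \(N_1\leq p_0^u\) and \(N_2\leq p^v/v!\). The total probability of failure is at most \(4\sum_{u\geq1,\,v\geq0}e^{-t(u+v)}\rightarrow0\).

Because \(v\leq2u\ell/g\) and \(t=o(g)\), we have \(t(u+v)=o(u\ell)\). Also \(u+v=o(u\ell)\) and \(\ln L=o(\ell)\). The constants in Lemma \ref{decouple} therefore satisfy
\begin{equation}
\label{AB}
A\leq2u\ln p_0+o(u\ell),\qquad B\leq v(\ell-g)-2\ln v!+o(u\ell),\qquad B/L=o(u\ell).
\end{equation}

Suppose that the conclusions of Lemma \ref{decouple} hold and that \(s\) is bad. Let \(M=s_0\setminus s\), and take \(r'\) and \(W\) given by the lemma for the pair \((r_M,V)\). Since \(r_M\perp\X(s\cap s_0)\), we have \(r'\in U+W\). Since \(r'-r_M\) is orthogonal to \(\X(s_0)+V\), we have \(\ip{r'}{d}=\ip{r_M}{d}\). By (\ref{three}), (\ref{plane}) and (\ref{AB}),
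\begin{equation*}
\sqrt{1+1/L}\,\|d-\Pi_{U+W}\e\|\geq\ip{r_M}{d}-\ip{r'}{\e}\geq\bigl(\sqrt{1+\eta}-o(1)\bigr)\sqrt{u\ell}.
\end{equation*}
On the other hand, (\ref{identity}), (\ref{gain}) and (\ref{AB}) give
\begin{equation*}
\|d-\Pi_{U+W}\e\|^2\leq B-G(s)\leq u\ell-vg+o(u\ell)\leq(1+o(1))u\ell.
\end{equation*}
For large \(n\) these inequalities contradict each other, so there is no bad model.
\end{proof}

\stars

When the penalty exceeds the critical value by a constant factor, the second term of (\ref{sep}) can be absorbed into the first. For \(\kappa\geq1\) define the separation per omitted predictor,
\begin{equation*}
\delta_\kappa=\min\Bigl\{\frac{\Delta(s)}{k(s_0\setminus s)}\colon s_0\not\subset s,\ k(s\setminus s_0)\leq\kappa\,k(s_0\setminus s)\Bigr\}.
\end{equation*}
This is a variant of the degree of separation of \cite{shen}. Whatever \(K\) is, it involves only models of size at most \(\kappa p_0\).

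\begin{theorem}
\label{sharp}
Assume (\ref{reg}), (\ref{err}) and \(K\ln p=o(n)\). Fix \(0<\eta\leq1\) and let \(\kappa=300/\eta^3\). If
\begin{equation*}
\sigma^2\lambda\geq(1+\eta)\,2b^2\ln p\qquad\text{and}\qquad\delta_\kappa\geq(1+\eta)\bigl(\sigma\sqrt\lambda+b\sqrt{2\ln p_0}\bigr)^2,
\end{equation*}
then \(C\) is consistent.
\end{theorem}
\begin{proof}
For large \(n\) we have \(g\geq\eta\ell/3\). Since \(\rho=o(L)\), the condition (\ref{pen}) holds. Next, \(v_u\leq6u/\eta\) and \((\sqrt u+\sqrt{u+v_u})^2\leq4u+2v_u\leq16u/\eta\). Take \(m=\lceil48/\eta^2\rceil\). Then \(mv_u\leq\kappa u\), and the square bracket in (\ref{sep}) is at most \((1+\eta/3)u\delta_*\). Because \((1+\eta/3)^2\leq1+\eta\), the condition (\ref{sep}) holds with \(\eta/3\) in place of \(\eta\).
\end{proof}

For example, suppose that the smallest eigenvalue of the Gram matrix of any set of at most \((\kappa+1)p_0\) columns is at least \(nc_1\). Then \(\delta_\kappa\geq nc_1\min_{j\in s_0}\beta_j^2\). For constant \(c_1\), coefficients of order \(\sqrt{\ln p/n}\) are enough. In contrast, for columns of norm \(\sqrt n\) the condition (\ref{old}) requires them to be of larger order than \(\sqrt{p_0\ln p/n}\).

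Theorem \ref{main} with \(m=1\) contains Theorems 1, 2, 3 and 5 of \cite{szulc} and the last two parts of Theorem 6 there. We have already seen that (\ref{old}) implies (\ref{sep}). In Theorem 3 and in the first part of Theorem 5 of that paper, \(g\) is of order \(\ln p\) and \(\rho=o(\ln p)\). In the other cases listed, the assumptions give \(g\geq c\ln n\) for some \(c>0\) and \(\rho=o(\ln n)\). The two remaining statements of \cite{szulc} are discussed after Theorem \ref{converse}.

\subsection{Necessity of the assumptions}
In this subsection the errors are independent and have a fixed common distribution with mean zero and variance \(0<\sigma^2<\infty\). We take the smallest possible subgaussian parameter,
\begin{equation}
\label{optb}
b^2=\sup_{t\neq0}\frac{2\psi(t)}{t^2},\qquad\psi(t)=\ln\E e^{t\e_1},
\end{equation}
so that \(b=\infty\) when the distribution is not subgaussian. The next lemma shows that sums over short blocks of observations attain this parameter.

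\begin{lemma}
\label{blocks}
For every \(0<b'<b\) there are \(c>0\) and \(\tau\in\{-1,1\}\) with the following property. If \(q=\lceil c\ln(h+1)\rceil\) and \(Z_1,\ldots,Z_h\) are independent copies of \(\tau q^{-1/2}(\e_1+\ldots+\e_q)\), then \(\p(\max_iZ_i\geq b'\sqrt{2\ln h})\rightarrow1\) as \(h\rightarrow\infty\).
\end{lemma}
\begin{proof}
Choose \(t\) with \(\psi(t)>b'^2t^2/2\). Let \(\psi^*\geq0\) be the Legendre transform of \(\psi\). Since \(\psi\) is convex and lower semicontinuous, it is the Legendre transform of \(\psi^*\). So for some \(x\),
\begin{equation*}
\psi^*(x)<tx-b'^2t^2/2\leq x^2/(2b'^2).
\end{equation*}
In particular \(x\neq0\). Changing the sign of the errors if necessary, we may assume \(x>0\). Choose \(0<x'<x\) such that \(c=2b'^2/x'^2\) satisfies \(c\psi^*(x)<1\). The lower bound in Cram\'er's theorem \cite[Theorem 2.2.3]{dembo}, which needs no exponential moments, gives
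\begin{equation*}
\p(Z_1>x'\sqrt q)\geq e^{-q(\psi^*(x)+o(1))}=h^{-c\psi^*(x)+o(1)}.
\end{equation*}
Thus \(h\p(Z_1>x'\sqrt q)\rightarrow\infty\). It remains to note that \(x'\sqrt q\geq b'\sqrt{2\ln h}\).
\end{proof}

\begin{theorem}
\label{converse}
Let \(b\) be given by (\ref{optb}) and let \(p_0\ln p=o(n)\).

(a) Suppose that \(\limsup\sigma^2\lambda/(2\ln p)<b^2\). There are designs with \(\Delta(s)=\sum_{j\in s_0\setminus s}\beta_j^2\) for all \(s\) such that, however large the coefficients are, with probability tending to one \(C(s)<C(s_0)\) for some \(s\) of size \(p_0+1\).

(b) Suppose that \(b<\infty\), \(\sigma^2\lambda\geq2b^2\ln p\) and \(0<\eta<1\). There are \(X\) and \(\beta\) with \(\Delta(s)=(1-\eta)\delta_*k(s_0\setminus s)\) for all \(s\) such that, with probability tending to one, \(C(s)<C(s_0)\) for some \(s\) of size \(p_0-1\).
\end{theorem}

\begin{proof}
In both parts \(s_0=\{1,\ldots,p_0\}\), the true columns are orthonormal and the other columns are orthogonal to them. This gives \(\Delta(s)=\sum_{j\in s_0\setminus s}\beta_j^2\). By the law of large numbers, \(\RSS(s_0)=n\sigma^2(1+o_p(1))\).

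(a) Choose \(0<b'<b\) with \(\limsup\sigma^2\lambda/(2L)<b'^2\). Apply Lemma \ref{blocks} with a constant between \(b'\) and \(b\). Since \(\max_iZ_i\geq Z_1\) and \(\E|Z_1|\leq\sigma\), we can fix \(h\geq2\), \(q\) and \(\tau\), independent of \(n\), such that \(\E\max_{i\leq h}Z_i>b'\sqrt{2\ln h}\).

Let the true columns be the first \(p_0\) coordinate vectors and let \(D=\lfloor\ln(p-p_0)/\ln h\rfloor\). Among the other rows choose \(Dh\) disjoint blocks of \(q\) rows and arrange them in \(D\) groups of \(h\) blocks. This is possible because \(Dhq=O(L)=o(n)\). For each choice of one block from every group, form a column equal to \(\tau(Dq)^{-1/2}\) on the chosen blocks and zero elsewhere. This gives \(h^D\leq p-p_0\) unit columns. We complete \(X\) with copies of them.

The variable \(\sqrt D\max_{j>p_0}\ip{x_j}{\e}\) is a sum of \(D\) independent copies of \(\max_{i\leq h}Z_i\). So, with probability tending to one, \(\ip{x_j}{\e}^2\geq2b'^2L\) for some \(j>p_0\), and then
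\begin{equation*}
C(s_0\cup\{j\})-C(s_0)\leq\lambda-\frac{n\ip{x_j}{\e}^2}{\RSS(s_0)}<0.
\end{equation*}

(b) Put \(\nu=\sqrt{1-\eta}\) and take \(q\) and \(\tau\) from Lemma \ref{blocks} with \(b'=\nu b\) and \(h=p_0\). Since \(p_0q=o(n)\), there are \(p_0\) disjoint blocks of \(q\) rows. For \(i\leq p_0\), let \(x_i\) equal \(-\tau q^{-1/2}\) on the \(i\)-th block and zero elsewhere, and let \(\beta_i=\nu\sqrt{\delta_*}\). Choose the index \(i\) for which \(Z_i=-\ip{x_i}{\e}\) is largest. Then
\begin{equation*}
\nu b\sqrt{2\ln p_0}-O_p(1)\leq Z_i\leq b\sqrt{2\ln p_0}+O_p(1).
\end{equation*}
The lower bound follows from Lemma \ref{blocks} for large \(p_0\) and from \(\E Z_1^2=\sigma^2\) for bounded \(p_0\). The upper bound follows from the subgaussian tail bound and the Bonferroni inequality. Since \(b\sqrt{2\ln p_0}\leq\sigma\sqrt\lambda\), we obtain \(|\beta_i-Z_i|\leq\max\{\nu,1-\nu\}\sigma\sqrt\lambda+O_p(1)\). So, with probability tending to one,
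\begin{equation*}
C(s_0\setminus\{i\})-C(s_0)\leq\frac{n(\beta_i-Z_i)^2}{\RSS(s_0)}-\lambda<0.\qedhere
\end{equation*}
\end{proof}

Both thresholds of Theorem \ref{sharp} are thus exact for each subgaussian distribution. The case \(b=\infty\) of part (a) concerns a question raised by the simulations with Pareto errors in \cite{szulc}. For errors with finite variance which are not subgaussian, no bounded \(\gamma\) gives consistency under (\ref{old}) alone. Any such extension has to restrict the design further.

Part (a) also shows that Theorem 4 and the first part of Theorem 6 in \cite{szulc} need an additional assumption. They state that, under (\ref{old}), \(\mBIK_\gamma\) is consistent whenever \(\gamma>b^2/\sigma^2\) and \(p_0\ln p=o(n)\). Take gaussian errors, \(p=n\), \(p_0=\lfloor n^{0.9}\rfloor\) and \(\gamma=1.1\). Then \(\lambda/(2\ln p)\rightarrow0.7\), so the criterion can fail. The critical values of \(\gamma\) are
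\begin{equation*}
\frac{b^2}{\sigma^2}-\frac{\ln n}{2\ln p}\quad\text{for }\mBIC_\gamma,\qquad\frac{b^2}{\sigma^2}+\frac{\ln(p_0^2/n)}{2\ln p}\quad\text{for }\mBIK_\gamma.
\end{equation*}

\subsection{Gaussian error}
Now let the errors be independent \(\mathcal{N}(0,\sigma^2)\), so that \(b=\sigma\). If \(\ln n=o(\ln p)\), the original mBIC is at the critical penalty and Theorem \ref{sharp} does not apply to it. We show that the second term of (\ref{sep}) is then needed, with exactly the constant given there. We use the restricted isometry property of gaussian matrices \cite{baraniuk}.

\begin{fact}
\label{rip}
Let \(Z\) be an \(n\times p\) matrix with independent \(\mathcal{N}(0,1/n)\) entries and let \(N\ln p=o(n)\). With probability tending to one, \(\|Za\|^2=(1+o(1))\|a\|^2\) uniformly over vectors \(a\) with at most \(N\) non-zero coordinates.
\end{fact}

\begin{theorem}
\label{critical}
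Let the errors be gaussian and let \(C=\mBIC_1\). Assume that \(K\ln n=o(\ln p)\), \(K(\ln p)^2=o(n\ln n)\) and \(m=o(K-p_0)\). Then (\ref{sep}) implies consistency. For every \(0<\eta<1\) there are \(X\) and \(\beta\) which satisfy (\ref{sep}) with \(1-\eta\) in place of \(1+\eta\), but for which, with probability tending to one, \(C(s)<C(s_0)\) for some \(s\) of size \(K\).
\end{theorem}

\begin{proof}
We have \(g=\ln n-\ln L\geq(\frac12-o(1))\ln n\) and \(\rho=o(\ln n)\), so the first claim follows from Theorem \ref{main}.

For the second, take \(\sigma=1\) and put \(v=K-p_0+1\) and \(n'=n-p_0\). The assumptions give \(v_1=v\), \(v/m\rightarrow\infty\) and \(K^2L=o(n)\). Let the true columns be the coordinate vectors \(e_1,\ldots,e_{p_0}\), each with coefficient \(n\). For \(j>p_0\) let
\begin{equation*}
x_j=e_1+\frac{v\sqrt{2L}}{n}\,z_j,
\end{equation*}
where the vectors \(z_j\) vanish in the first \(p_0\) rows and have independent \(\mathcal{N}(0,1/n')\) entries in the other rows, independent of \(\e\). We show that both required properties hold with probability tending to one. By Fubini's theorem there is then a suitable deterministic design.

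A model which omits one of the predictors \(2,\ldots,p_0\) has \(\Delta(s)\geq n^2\), while the right side of (\ref{sep}) is \(O(KL)\). If \(s_0\setminus s=\{1\}\) and \(T=s\setminus s_0\) has at most \(mv\) elements, then by Fact \ref{rip}
\begin{align*}
\Delta(s)&=\min_a\Bigl\{n^2\Bigl(1-\sum_{j\in T}a_j\Bigr)^2+2Lv^2\Bigl\|\sum_{j\in T}a_jz_j\Bigr\|^2\Bigr\}\\
&\geq\min_{x\in\mathbb{R}}\Bigl\{n^2(1-x)^2+(1-o(1))\frac{2Lv}{m}x^2\Bigr\}=(1-o(1))\frac{2Lv}{m}.
\end{align*}
For \(u=1\) the square bracket in (\ref{sep}) equals \((1+o(1))2Lv/m\). This proves the claim about separation.

Let \(\e'\) be \(\e\) with its first \(p_0\) coordinates set to zero. Given \(\e\), the variables \(\xi_j=\sqrt{n'}\ip{z_j}{\e'}/\|\e'\|\) are independent \(\mathcal{N}(0,1)\), and they are independent of the components of the \(z_j\) orthogonal to \(\e'\). Let \(T\) contain the indices of the \(v\) largest \(\xi_j\). The expected number of \(\xi_j\) above \(\sqrt{2L-4\ln n}\) is of order \(n^2/\sqrt L\), which is of larger order than \(v\). The expected number above \(\sqrt{2L}\) tends to zero. Hence
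\begin{equation*}
S:=\sum_{j\in T}\xi_j=v\sqrt{2L}\,\bigl(1+O_p(\ln n/L)\bigr).
\end{equation*}
For \(z=\sum_{j\in T}z_j\) we have \(\ip{z}{\e'}=S(1+O_p(n^{-1/2}))\) and \(\|z\|^2=S^2/n'+v(1+O_p(n^{-1/2}))\).

Let \(s=\{2,\ldots,p_0\}\cup T\), so that \(k(s)=K\). Giving the coefficient \(n/v\) to each column in \(T\), we see that \(\RSS(s)\leq\e_1^2+\|\e'-\sqrt{2L}\,z\|^2\). Since \(\RSS(s_0)=\|\e'\|^2\),
\begin{align*}
G(s)&\geq2\sqrt{2L}\ip{z}{\e'}-2L\|z\|^2-\e_1^2\\
&=2vL+O_p\bigl(v\ln n+vL/\sqrt n+v^2L^2/n\bigr)=2vL+o_p(L).
\end{align*}
Using \(\RSS(s_0)\leq n+O_p(\sqrt n)\), we conclude that
\begin{equation*}
C(s)-C(s_0)\leq(v-1)(2L+\ln n)-\frac{nG(s)}{\RSS(s_0)}\leq-2L+o_p(L).\qedhere
\end{equation*}
\end{proof}

Take \(m=1\), \(K=kp_0\) and \(p_0\rightarrow\infty\) in this theorem. For models which omit one true predictor, the threshold for \(\Delta(s)\) is \(2\sigma^2(k-1)p_0\ln p\). So in this range the order \(p_0\ln p\) in (\ref{old}) cannot be lowered for \(\gamma=1\), although the order \(\ln p\) per omitted predictor is enough for every fixed \(\gamma>1\).

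\stars

As the penalty decreases to the critical value, the threshold of Theorem \ref{sharp} decreases to
\begin{equation*}
\dopt=b^2\bigl(\sqrt{2\ln p}+\sqrt{2\ln p_0}\bigr)^2.
\end{equation*}
No method can do better over the class of \(b\)-subgaussian errors, because none can for gaussian errors. Lower bounds of this kind are known \cite{butucea,fletcher,ji}. We include the short proof of the version we need.

\begin{fact}
\label{minimax}
Let the errors be gaussian and \(p_0\ln p=o(n)\). Fix \(\kappa\geq1\) and \(0<\eta<1\). There are designs \(X\) and families of vectors \(\beta\), each vector with \(p_0\) non-zero coordinates and \(\delta_\kappa\geq(1-\eta)\dopt\), such that every selection rule \(\hat s\) satisfies \(\min_\beta\p(\hat s=s_0)\rightarrow0\).
\end{fact}
\begin{proof}
Draw \(X\) as in Fact \ref{rip}, draw \(s_0\) uniformly among the sets of size \(p_0\), and let all non-zero coefficients equal \(a=\sqrt{(1-\eta/2)\dopt}\). By Fact \ref{rip}, with probability tending to one the bound on \(\delta_\kappa\) holds for all \(s_0\). For each \(X\), the average probability of success is largest for the rule which minimizes \(\|Y-a\sum_{j\in s}x_j\|^2\) over sets of size \(p_0\).

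Choose \(i\in s_0\) with the smallest \(\ip{x_i}{\e}\) and \(j\notin s_0\) with the largest \(\ip{x_j}{\e}\). Given \(\e\), these products are independent \(\mathcal{N}(0,\|\e\|^2/n)\), so \(\ip{x_j-x_i}{\e}=(1+o_p(1))\sqrt{\dopt}\). Replacing \(i\) with \(j\) changes the minimized expression by
\begin{equation*}
a^2\|x_j-x_i\|^2-2a\ip{x_j-x_i}{\e}=2a\bigl(a-(1+o_p(1))\sqrt{\dopt}\bigr).
\end{equation*}
This is negative with probability tending to one. Fubini's theorem gives a deterministic \(X\).
\end{proof}

\subsection{Extension of mBIC with an estimated penalty}
The critical penalty depends on \(b^2/\sigma^2\), which is usually unknown. Liu et al. \cite{liu} estimate \(b\) from an observed sample by maximizing the empirical version of (\ref{optb}) over a slowly growing interval. We apply a truncated form of this idea to residuals. Let \(\tilde s\) minimize \(\RSS(s)\) over \(k(s)\leq K\), and put \(\hat\e=Y-H(\tilde s)Y\), \(\alpha=\sqrt{KL/n}\) and \(N=\lceil\alpha^{-1/5}\rceil\). Define
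\begin{equation*}
\hat\sigma^2=\frac{\|\hat\e\|^2}{n},\qquad\hat b^2=\max_t\frac{2}{t^2}\ln\Bigl(\frac1n\sum_{i=1}^n\min\{e^{t\hat\e_i},N\}\Bigr),
\end{equation*}
where \(t\) runs over the points \(\pm j/N\), \(j=1,\ldots,N^2\).

\begin{theorem}
\label{adaptive}
Let the errors be independent with a fixed common subgaussian distribution of positive variance, let \(b\) be given by (\ref{optb}) and let \(K\ln p=o(n)\). Fix \(0<\eta\leq1\) and put
\begin{equation*}
\hat\gamma=(1+\eta)\frac{\hat b^2}{\hat\sigma^2}-\frac{\ln n}{2\ln p}.
\end{equation*}
If \(\delta_\kappa\geq(1+3\eta)\dopt\) for \(\kappa=2400/\eta^3\), then \(\mBIC_{\hat\gamma}\) is consistent.
\end{theorem}

\begin{proof}
We have \(\hat\e-\e\in\X(\tilde s\cup s_0)\) and \(\|\hat\e\|^2\leq\RSS(s_0)\leq\|\e\|^2\). Hence \(\|\hat\e-\e\|\leq2\|H(\tilde s\cup s_0)\e\|\), which is \(O_p(\alpha\sqrt n)\) by Lemma \ref{quad} and the Bonferroni inequality. In particular \(\hat\sigma^2\rightarrow\sigma^2\) in probability.

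Let \(\hat\varphi(t)\) be the average in the definition of \(\hat b^2\), and let \(\varphi(t)=\E\min\{e^{t\e_1},N\}\). For \(|t|\leq N\) the function \(x\mapsto\min\{e^{tx},N\}\) is bounded by \(N\) and is \(N^2\)-Lipschitz. Replacing \(\hat\e\) with \(\e\) and using Chebyshev's inequality at the \(2N^2\) grid points, we get
\begin{equation*}
\max_t|\hat\varphi(t)-\varphi(t)|=O_p(N^2\alpha+N^2/\sqrt n)=O_p(N^2\alpha).
\end{equation*}
Since \(\varphi(t)\leq e^{b^2t^2/2}\) and \(|t|\geq1/N\), it follows that \(\hat b^2\leq b^2+O_p(N^4\alpha)=b^2+o_p(1)\). For a fixed \(t\neq0\) and grid points \(t_n\rightarrow t\), dominated convergence gives \(\varphi(t_n)\rightarrow e^{\psi(t)}\). So \(\hat b^2\geq2\psi(t)/t^2-o_p(1)\), and therefore \(\hat b^2\rightarrow b^2\) in probability.

With probability tending to one, the penalty \(\ln n+2\hat\gamma\ln p\) thus lies between the deterministic values \(\lambda_\pm=2(1+\eta\pm\eta/2)(b^2/\sigma^2)L\). Theorem \ref{sharp} with \(\eta/2\) in place of \(\eta\) applies to both, because \((1+\eta/2)(1+3\eta/2)\leq1+3\eta\). Each difference \(\mBIC_\gamma(s)-\mBIC_\gamma(s_0)\) is an affine function of \(\lambda\). If it is positive at \(\lambda_-\) and \(\lambda_+\), it is positive between them.
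\end{proof}

\section{Discussion}
Above the critical penalty, the worst-case behaviour of mBIC and mBIC2 depends on the error distribution only through \(\sigma\) and \(b\). Once the separation \(\delta_\kappa\) is given, correlation between the predictors does no further harm: the threshold is already attained when the true predictors are orthogonal to each other and to all the rest. At the critical penalty this is no longer true, because many false predictors can enter at almost no net cost and together replace a true one. This is a reason to keep \(\gamma\) a little above its critical value. By Fact \ref{minimax}, the choice in Theorem \ref{adaptive} loses only a factor \(1+3\eta\) against the minimax threshold.

Some questions remain open. We do not know whether (\ref{sep}) is exact when its two terms are of the same order, and we have not optimized the dependence of \(\kappa\) on \(\eta\). The results are asymptotic and require \(K\ln p=o(n)\). Like the theorems of \cite{szulc}, they concern the global minimum of the criterion, and they do not show that a stepwise search finds it.

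\end{document}
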